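# One Review, Many Coders: Optimal Prior-Free LLM Routing When Outputs Can Be Reused

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition:** In the OSCAR framework of Bu, Tang, and Zhang (2026), each revision attempt pairs one Reviewer call with one Coder call of the same or an adjacent price tier. A review, once bought, could instead be given to many Coders. We ask how to choose models and reuse their outputs when neither the difficulty of the task nor the quality of an output is observed.

**Methodology/results:** We study pipelines of $d$ roles in which upgrading a model never hurts, against a clairvoyant who knows the difficulty and may also reuse outputs. For arbitrary price lists, we compute an index that equals the optimal competitive ratio up to a factor depending only on $d$. For $L$ tiers whose prices grow by a factor $b$, the optimal ratio is asymptotically
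$$\frac{1-1/b}{d!\,(d-1)!}\cdot\frac{L^d}{(\log_b L)^{d-1}}.$$
The upper bounds come from deterministic plans that need no success probabilities. The lower bounds hold for randomized plans when an improvement is sufficiently valuable.

**Managerial implications:** Forbidding reuse, or pairing only adjacent tiers, can cost a factor exponential in $L$. A robust plan buys upstream outputs from a few strong models and tries each output with downstream models of many prices.

**Keywords:** large language models, LLM routing, competitive analysis, restart strategies, universal trees

## 1. Introduction

Systems built on large language models (LLMs) often divide an attempt among several roles. In OSCAR (Bu et al. 2026), a Reviewer diagnoses an optimization formulation, a Coder revises it, and a Simulator checks whether the result improves on the incumbent. Only the last output is checked. After a failure, the router does not know whether the advice was wrong or good advice was poorly implemented.

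Bu et al. treat a (Reviewer, Coder) pair as one action. They keep only pairs of equal or adjacent tiers, reasoning in part that the dearer model accounts for most of a pair's cost. This reasoning is sound when every Coder call has its own review. It no longer applies when one expensive review can support many cheap Coder calls.

With reuse, a routing plan becomes a forest of calls. The router must choose a model for every node and decide how widely each node branches. We determine the cost of making these choices from prices alone.

### 1.1. Our Contributions

- **The cost of restricted pairings.** Without reuse, pairing equal tiers loses at most a factor of two. With reuse, the adjacent-tier restriction can lose a factor $b^{L-2}/2$, even when the difficulty is known (Proposition 1).
- **A characterization for every menu.** We thin each price list to a set of *anchors* and count decreasing chains of anchors. This count is the optimal competitive ratio up to a factor depending only on the number of roles (Theorem 1).
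- **The leading constant for geometric menus.** Treating every combination of tiers separately gives a ratio of order $L^d$. We improve this by a factor of order $(\log L)^{d-1}$ and prove a lower bound with the same leading constant (Theorem 2). For a Reviewer and a Coder with doubling prices, the optimal ratio is $(1+o(1))L^2/(4\log_2L)$.

### 1.2. Managerial Insights

- **Keep distant pairs available.** A strong Reviewer followed by many weak Coders can be far cheaper than any plan that uses similar tiers.
- **Round upstream purchases up.** When an output will be tried at many downstream tiers, upgrading it adds little to the bill. With two roles and $L$ doubling prices, the policy of Theorem 1 uses only about $L/\log_2L$ Reviewer tiers.

### 1.3. Related Literature

**LLM routing.** The closest work is Bu et al. (2026), whose improvement window, loss and clairvoyant benchmark we adopt. Their competitive bound concerns conditionally independent attempts and depends on a known table of success probabilities. Our router has no such table, and our benchmark may reuse outputs. Cascades (Chen et al. 2023, Belloni et al. 2026) choose among models that each produce a complete answer. Dughmi et al. (2026) obtain a constant ratio for allocating effort between generation and verification when candidates carry observed, informative scores. Wu (2026) studies the Bayesian choice between old and new approaches to a problem of unknown difficulty. To our knowledge, the optimal ratio with several roles, several tiers and unobserved intermediate quality has not been determined.

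**Methodological foundations.** With one role, our problem is a version of the restart problem, with cutoffs playing the part of prices. Luby et al. (1993) proved a tight logarithmic overhead for that problem; see also Scaman (2023) and Ashur and Har-Peled (2025). We borrow their device of interleaving one stream for each scale. Our recursive constructions resemble universal trees (Jurdziński and Lazić 2017, Czerwiński et al. 2019), which contain every small tree at an overhead of roughly one logarithm per level. Our nodes carry prices and may be split into copies, which allows a smaller overhead. Splitting is justified by positive association (Esary et al. 1967). The lower bounds use the averaging principle of Yao (1977).

## 2. Routing Control with Reuse: The Hub Policy

### 2.1. General Formulation

**Model primitives.** There are $d\ge2$ roles. Role $i$ has a finite nonempty list $\mathcal C_i$ of positive prices, one for each model. Let $p_{\max}$ be the largest price. A role-1 call starts from the incumbent. For $i\ge2$, a role-$i$ call reads the output of an earlier role-$(i-1)$ call, its *parent*. A parent may have any number of children. Role-$d$ calls produce candidates.

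Each call $v$ has a price $p_v$ and an unobserved quality shock $\omega_v$. The shocks are independent and uniform on $[0,1]$. A hidden *state* is a measurable function
$$\theta(p_1,\omega_1,\ldots,p_d,\omega_d)\in\{0,1\}.$$
A candidate is certified exactly when $\theta=1$ at the prices and shocks of the $d$ calls leading to it. The state $\theta\equiv0$ is non-improvable. Let $\Theta$ contain all states satisfying the following conditions.

**Assumption 1.** (i) $\theta$ is nondecreasing in each price. (ii) $\theta$ is nondecreasing in each shock.

Condition (i) says that dearer models are at least as capable. Condition (ii) says that outputs are ranked by quality. If $d=2$ and no review is reused, attempts are independent given $\theta$, as in Bu et al. (2026).

**Routing plans.** A *plan* is a finite or infinite list of calls in which parents precede children. It runs until a candidate is certified or the list ends. A randomized plan is a distribution over plans. The loss $\mathcal L(\pi\mid\theta)$ is the expected spending plus $G>0$ times the probability of ending without a certified candidate. Define
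$$\mathcal L^{\rm CL}(\theta):=\inf_\pi\mathcal L(\pi\mid\theta),\qquad \operatorname{CR}(\pi):=\sup_{\theta\in\Theta}\frac{\mathcal L(\pi\mid\theta)}{\mathcal L^{\rm CL}(\theta)}.$$
The clairvoyant thus knows the state but not the shocks.

For a finite forest $F$ of calls, let $c(F)$ be its total price and $Q_\theta(F)$ the probability that all its candidates fail. Let $C_v$ be the total price of the subtree rooted at $v$. Roots have role 1 unless stated otherwise.

A menu is *geometric* if every $\mathcal C_i$ equals $\{1,b,\ldots,b^{L-1}\}$ for a real $b>1$. The price $b^j$ is then called tier $j$.

### 2.2. Restricted Pairings in the Two-Role Case

**Proposition 1 (Reuse and distant tiers).** *Consider a geometric menu with $d=2$, and let $R=b^{L-1}$.*

*(i) Any plan without reuse can be replaced by one that pairs only equal tiers, at most doubling its loss in every state.*

*(ii) If $G\ge R^2$, there is a state $\theta$ in which every plan without reuse has loss at least $(R/2)\mathcal L^{\rm CL}(\theta)$. In the same state, every plan that pairs tiers at most $D$ apart has loss at least $(Rb^{-D}/2)\mathcal L^{\rm CL}(\theta)$.*

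In the state of part (ii), only the best Reviewer finds the defect, and all Coders are equally unlikely to repair it. The proof is in Appendix EC.1.

### 2.3. The Optimal Order for General Menus

We first compare forests without referring to the state. Let $F$ and $F'$ be forests whose roots all have the same role. We say that $F'$ *covers* $F$ if there are a parent-closed subset $H\subseteq F'$ and a map $\varphi:H\to F$ such that:

- $\varphi$ preserves roles and parents;
- $p_u\ge p_{\varphi(u)}$ for every $u\in H$;
- every role-$d$ call of $F$ lies in the image of $\varphi$.

The map need not be injective. A call may be replaced by several calls, each at least as dear, which divide its children among them.

**Lemma 1 (Upgrading and splitting).** *If $F'$ covers $F$, then $Q_\theta(F')\le Q_\theta(F)$ for every $\theta\in\Theta$.*

A *library* is a finite family of trees $T$, each assigned a *size* $z(T)>0$. Its *rate* is $A:=\sum_Tc(T)/z(T)$. It has *stretch* $\beta$ if every tree $F$ is covered by copies of library trees of total size at most $\beta c(F)$. Its *periodic plan* releases a fresh copy of each $T$ at times $z(T),2z(T),\ldots$, up to time $\beta G$. It executes these copies in order of release.

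**Lemma 2 (From libraries to plans).** *The periodic plan has competitive ratio at most $\beta A+1$.*

**Anchors and the index.** Working backward from role $d$, we select anchors $\mathcal Y_i\subseteq\mathcal C_i$ and define counting functions $\ell_i$.

The first anchor of role $d$ is $\min\mathcal C_d$. The anchor after $y$ is the least price that is at least $2y$. Let $\ell_d(x)$ count the anchors that are at most $x$.

For $i<d$, put $\tau_i:=\max_{h>i}\min\mathcal C_h$. The first anchor is the least price in $\mathcal C_i$ that is at least $\tau_i$, if there is one. The anchor after $y$ is the least price that is at least $2y\,\ell_{i+1}(y)$. Set
$$\ell_i(x):=\ell_{i+1}(x)+\sum_{y\in\mathcal Y_i,\ y\le x}\ell_{i+1}(y),\qquad \Lambda:=\ell_1(\infty).\tag{1}$$
Since $\ell_{i+1}(y)\ge1$ for $y\ge\tau_i$, consecutive anchors differ by a factor of at least two.

A *chain* selects a set of roles containing $d$ and an anchor for each selected role, with the anchors nonincreasing along the pipeline. By (1), $\ell_i(x)$ counts the chains that use only roles $i,\ldots,d$ and anchors at most $x$. Hence $\Lambda$ is the total number of chains.

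**The construction of the Hub policy.** For an anchor $y\in\mathcal Y_i$, let $\bar y$ be the largest price in $\mathcal C_i$ below the next anchor, or $\max\mathcal C_i$ if $y$ is the last anchor.

> **Algorithm 1 (Hub policy).**
>
> 1. For each $y\in\mathcal Y_d$, put in $\mathcal T_d$ a single role-$d$ call of price $\bar y$ and size $y$.
> 2. For $i=d-1,\ldots,1$, form $\mathcal T_i$ from two kinds of trees with role-$i$ roots.
>    - *Hubs.* For each $y\in\mathcal Y_i$, take a root of price $\bar y$ and attach $\lfloor y/z(T)\rfloor$ copies of every $T\in\mathcal T_{i+1}$. Assign size $y$. Omit the hub if it has no child.
>    - *Extensions.* For each $T\in\mathcal T_{i+1}$, attach $T$ alone to a new root and keep the size $z(T)$. The root has the largest price in $\mathcal C_i$ that lies below all role-$i$ anchors exceeding $z(T)$. Omit the extension if there is no such price.
> 3. Run the periodic plan of $\mathcal T_1$ with $\beta=2^{d-1}$.

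**Theorem 1 (Optimal order for every menu).** *For arbitrary price lists, the following statements hold.*

*(i) For every $G$, the Hub policy has competitive ratio at most $2\cdot4^d\Lambda$.*

*(ii) If $G\ge\Lambda p_{\max}$, every randomized plan has competitive ratio at least $\Lambda/(2d\,4^d)$.*

The descendants of a hub of size $y$ cost on the order of $y\,\ell_{i+1}(y)$. Spending a similar amount on the root changes the cost by only a constant factor, and lets the hub serve every price between $y$ and the next anchor. Conversely, each chain defines a hard state, and a unit of spending can serve only a bounded number of these states. The proof is in Appendix EC.3.

The index depends on the spacing of prices as well as their number. Suppose two roles share a list of $L$ prices. If consecutive prices differ by a factor of at least $2L$, every price is an anchor and $\Lambda=L(L+3)/2$. If prices double, Reviewer anchors near tier $j$ are about $\log_2j$ tiers apart, and $\Lambda\sim L^2/(2\log_2L)$.

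The characterization does not require outputs to be ranked by quality.

**Proposition 2 (Unranked outputs).** *If Assumption 1(ii) is dropped, Theorem 1 holds with its upper bound multiplied by $2(2^d+1)$.*

### 2.4. Exact Asymptotics for Geometric Menus

We now identify the leading constant. Define
$$\rho_{d,b}(L):=\frac{1-1/b}{d!\,(d-1)!}\cdot\frac{L^d}{(\log_bL)^{d-1}}.$$

**Theorem 2 (Sharp competitive ratio).** *Fix $d\ge2$ and $b>1$. There is a sequence $\varepsilon_L=O(\log\log L/\log L)$ such that the following statements hold for the geometric menu when $L$ is large.*

*(i) For every $G$, some deterministic periodic plan has competitive ratio at most $(1+\varepsilon_L)\rho_{d,b}(L)$.*

*(ii) If $G\ge L^{d+1}b^L$, every randomized plan has competitive ratio at least $(1-\varepsilon_L)\rho_{d,b}(L)$.*

Each factor has a source. There are about $L^d/d!$ nonincreasing sequences of tiers. A role-$i$ hub costs roughly $L^{d-i}$ times its size, so its root can be upgraded by almost $(d-i)\log_bL$ tiers at negligible relative cost. Hubs can be spaced that far apart, and the product of these spacings is $(d-1)!(\log_bL)^{d-1}$. The factor $1-1/b$ arises because a dear final call also stands in for a cheap one. The proof is in Appendix EC.4.

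Both lower bounds use a uniform prior on finitely many states. They therefore hold even for a router that is given those states and that prior.

## 3. Conclusion and Future Research Directions

Reuse makes distant tiers valuable. For a fixed number of roles, the cost of routing without knowing the difficulty is determined up to a constant by the number of anchor chains. For geometric menus, it is determined to first order.

These results are worst-case statements and have not been tested on LLMs. The constants in Theorem 1 are loose, and the error term in Theorem 2 decays slowly. Exact ratios for short menus remain open, as does the case in which $d$ grows with $L$. A further question is how much a noisy signal of review quality reduces the ratio.

---

# E-Companion

## EC.1. Proofs of the Preliminary Results

### EC.1.1. Proof of Proposition 1

*Part (i).* Delete unused reviews and move each remaining review immediately before its Coder call. This does not increase the loss. Then raise the cheaper call in each pair to the tier of the dearer one. The pair's price at most doubles. With the same shocks, it succeeds whenever the original pair does.

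*Part (ii).* Let a candidate be certified exactly when its review has price $R$ and its own shock is at least $1-1/R$. One such review followed by repeated tier-0 Coder calls gives $\mathcal L^{\rm CL}\le2R$.

Call a Coder call *useful* if its review has price $R$. Each useful call succeeds with probability $1/R$, independently of the past. A plan that succeeds with probability $P$ therefore makes $RP$ useful calls in expectation. If each such call accounts for spending of at least $c\le R$, the loss is at least
$$cRP+G(1-P)\ge cR.$$
Without reuse, we may take $c=R$. With tier distance at most $D$, we may take $c=Rb^{-D}$. ∎

### EC.1.2. Proof of Lemma 1

For a role-$i$ call $v$, let $h$ list arbitrary prices and shocks for roles $1,\ldots,i-1$. Let $g_v(h)$ be the probability that all candidates in the subtree of $v$ fail after the history $h$. For $u\in H$, take the subtree within $H$. These functions are nonincreasing in $h$. We prove by backward induction on $i$ that
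$$\prod_{u\in\varphi^{-1}(v)}g_u(h)\le g_v(h)\qquad\text{for every }v\in F\text{ and every }h.\tag{EC.1}$$

For $i=d$, this holds because $v$ has a preimage of at least its price.

Let $i<d$, and write $\operatorname{ch}(\cdot)$ for the set of children. The children in $H$ of the calls in $\varphi^{-1}(v)$ are exactly the preimages of the children of $v$. Hence
$$\begin{aligned}
\prod_{u\in\varphi^{-1}(v)}g_u(h)
&\le\prod_{u\in\varphi^{-1}(v)}\int_0^1\prod_{u'\in\operatorname{ch}(u)}g_{u'}(h,p_v,\omega)\,d\omega\\
&\le\int_0^1\prod_{w\in\operatorname{ch}(v)}\ \prod_{u'\in\varphi^{-1}(w)}g_{u'}(h,p_v,\omega)\,d\omega\\
&\le\int_0^1\prod_{w\in\operatorname{ch}(v)}g_w(h,p_v,\omega)\,d\omega=g_v(h).
\end{aligned}$$
The first inequality uses $p_u\ge p_v$. The second is Chebyshev's integral inequality: for nonnegative nonincreasing functions on $[0,1]$, the product of the integrals is at most the integral of the product. The third uses the induction hypothesis.

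Multiplying (EC.1) over the roots of $F$ gives $Q_\theta(F')\le Q_\theta(H)\le Q_\theta(F)$. ∎

### EC.1.3. Proof of Lemma 2

Let $U(t)$ contain $\lfloor t/z(T)\rfloor$ copies of each library tree $T$. For $t\le G$, the forest $U(\beta t)$ is a prefix of the periodic plan $\pi$ and costs at most $\beta At$. Spending can exceed $\beta At$ only if this prefix fails, and it never exceeds $\beta AG$. Since $Q_\theta(U(\beta t))$ is nonincreasing in $t$,
$$\mathcal L(\pi\mid\theta)\le\beta A\int_0^GQ_\theta(U(\beta t))\,dt+G\,Q_\theta(U(\beta G))\le(\beta A+1)\int_0^GQ_\theta(U(\beta t))\,dt.\tag{EC.2}$$

Put $s(t):=\min\{Q_\theta(F):c(F)\le t\}$. Under any plan, a realized loss of at most $t<G$ requires success within the longest prefix costing at most $t$. The realized loss thus exceeds $t$ with probability at least $s(t)$, and
$$\mathcal L^{\rm CL}(\theta)\ge\int_0^Gs(t)\,dt.\tag{EC.3}$$

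Finally, $U(\beta t)$ contains every collection of library trees of total size at most $\beta t$. It therefore covers every forest costing at most $t$. Lemma 1 gives $Q_\theta(U(\beta t))\le s(t)$, which completes the proof. ∎

## EC.2. States Used in the Lower Bounds

Fix $\gamma>0$ and $\delta\in(0,1)$. A *threshold state* is specified by a set $S$ of roles containing $d$, thresholds $(y_i)_{i\in S}$, and positive nonincreasing weights $(x_i)_{i\in S}$, each at most $\delta\gamma$. Let $x_i^-$ be the weight of the preceding role in $S$, or $\gamma$ if there is none.

For $i\in S$, a role-$i$ call $v$ is *sound* if $p_v\ge y_i$ and $\omega_v\ge1-x_i/x_i^-$. Calls of other roles are always sound. A candidate is certified exactly when all calls on its path are sound. This state satisfies Assumption 1.

Define the *score* of a role-$i$ call by
$$f_v:=\begin{cases}
\mathbf 1\{p_v\ge y_d\}\,x_d,& i=d,\\
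\mathbf 1\{p_v\ge y_i\}\min\bigl\{x_i,\ \sum_{u\in\operatorname{ch}(v)}f_u\bigr\},& i\in S,\ i<d,\\
\sum_{u\in\operatorname{ch}(v)}f_u,& i\notin S.
\end{cases}$$
The score depends only on the part of the specification that concerns roles $i,\ldots,d$.

**Lemma EC.1.** *Consider $N$ threshold states with common $\gamma$ and $\delta$. Suppose that, for every tree $T$, the scores of its root sum to at most $B\,c(T)$ over these states. Then every randomized plan has loss at least $\min\{G,\Gamma\}$ in one of the states, where $\Gamma:=(1-\delta)\gamma N/B$.*

*Proof.* Fix a state. By backward induction and the union bound, a call $v$ of role $i\in S$ begins a sound path to role $d$ with probability at most $f_v/x_i^-$.

For calls of the first role in $S$, these events are independent and have probabilities at most $f_v/\gamma\le\delta$. The scores of these calls add up to the scores of the roots. Since $-\ln(1-q)\le q/(1-\delta)$ for $q\le\delta$, every forest satisfies
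$$-\ln Q_\theta(F)\le\frac1{(1-\delta)\gamma}\sum_{v\text{ a root of }F}f_v.$$
By Jensen's inequality, the average of $Q_\theta(F)$ over the $N$ states is at least $e^{-c(F)/\Gamma}$.

Consider a deterministic plan of total listed price $C\le\infty$. Each call is paid for exactly when the preceding prefix fails. The average loss is therefore at least
$$\int_0^Ce^{-t/\Gamma}\,dt+Ge^{-C/\Gamma}\ge\min\{G,\Gamma\}.$$
This bound on the average also holds for mixtures of plans. ∎

## EC.3. Proofs for General Menus (Section 2.3)

### EC.3.1. Proof of Theorem 1(i)

*Step 1: the stretch.* We show that the subtree of any role-$i$ call $v$ is covered by copies of trees in $\mathcal T_i$ of total size at most $2^{d-i}C_v$.

For $i=d$, use the largest anchor $y\le p_v$, for which $\bar y\ge p_v$.

For $i<d$, cover the children's subtrees by trees from $\mathcal T_{i+1}$ of total size $W\le2^{d-i-1}(C_v-p_v)$. Consider one such tree $T$. If no role-$i$ anchor lies in $(z(T),p_v]$, the extension of $T$ exists and its root has price at least $p_v$. Use that extension.

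Any remaining trees have size below the largest anchor $y\le p_v$. Pack them into bins of capacity $y$. By merging bins, we may assume that all but at most one are at least half full. The contents of each bin occur among the children of the hub of size $y$, whose root has price $\bar y\ge p_v$. Use one hub for each bin.

Mapping all the new roots to $v$ gives a cover. Its total size is at most $2W+p_v\le2^{d-i}C_v$.

*Step 2: the rate.* Let $E_i(x)$ be the sum of $c(T)/z(T)$ over $T\in\mathcal T_i$ with $z(T)\le x$. We claim that
$$E_i(x)\le6\cdot2^{d-i}\,\ell_i(x).$$
For $i=d$, this follows from $\bar y<2y$. For $i<d$, put $m=d-i$ and note that $\bar y<2y\,\ell_{i+1}(y)$. There are three kinds of contribution to $E_i(x)$.

- A hub of size $y\le x$ contributes at most $2\ell_{i+1}(y)+E_{i+1}(y)$.
- The subtrees below extension roots contribute at most $E_{i+1}(x)$. Extension roots priced below $\tau_i$ contribute at most another $E_{i+1}(x)$, because each tree in $\mathcal T_{i+1}$ contains a call of every later role and so costs at least $\tau_i$.
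- Every other extension root has price $\bar y$ for an anchor $y\le z(T)\le x$. The family $\mathcal T_{i+1}$ has at most one tree for each anchor of each of the $m$ later roles, with that anchor as its size. Anchors of one role at least double, so $\sum_{T:z(T)\ge y}1/z(T)\le2m/y$. Roots of price $\bar y$ thus contribute at most $4m\,\ell_{i+1}(y)$.

Consequently,
$$E_i(x)\le2E_{i+1}(x)+\sum_{y\in\mathcal Y_i,\ y\le x}\bigl[(4m+2)\ell_{i+1}(y)+E_{i+1}(y)\bigr].$$
The claim follows from the induction hypothesis, (1), and $4m+2\le3\cdot2^m$.

Lemma 2 now bounds the competitive ratio by $6\cdot4^{d-1}\Lambda+1\le2\cdot4^d\Lambda$. ∎

### EC.3.2. Proof of Theorem 1(ii)

Take $\gamma=2p_{\max}$ and $\delta=1/2$. Each chain defines a threshold state whose thresholds and weights both equal its anchors. There are $\Lambda$ such states.

*Step 1: the total score.* For a role-$i$ call $v$, let $I_v$ be the sum of $f_v$ over all chains within roles $i,\ldots,d$. For $i=d$, this is the sum of the anchors that are at most $p_v$, so $I_v\le2p_v$.

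Let $i<d$. Chains that skip role $i$ contribute $\sum_{u\in\operatorname{ch}(v)}I_u$. Chains whose role-$i$ anchor exceeds $p_v$ contribute nothing. Let $y^*$ be the largest anchor that is at most $p_v$, if one exists. Chains selecting $y^*$ contribute at most $\sum_uI_u$.

Chains selecting an anchor $y<y^*$ contribute at most $y\,\ell_{i+1}(y)$, which is at most half of the next anchor. Since anchors at least double, these last contributions total at most $y^*\le p_v$. Thus $I_v\le2\sum_uI_u+p_v$, and induction gives $I_v\le2^{d-i+1}C_v$.

Lemma EC.1 applies with $B=2^d$. Some state therefore has loss at least $\Gamma=\Lambda p_{\max}/2^d\le G$.

*Step 2: the clairvoyant.* Let a chain select roles $i_1<\cdots<i_m=d$ with anchors $a_1\ge\cdots\ge a_m$. Build a tree rooted at role $i_1$ in which every role-$i_t$ call has price $a_t$. For $t<m$, follow each such call by one path of cheapest calls through the intervening roles. To the end of this path, attach $\lceil a_t/a_{t+1}\rceil$ calls of role $i_{t+1}$.

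There are at most $2^{t-1}a_1/a_t$ calls of role $i_t$. Each intervening call after role $i_t$ has price at most $\tau_{i_t}\le a_t$. Each role $h$ therefore costs at most $2^{h-1}a_1$, and the tree costs at most $(2^d-1)a_1$.

Let $\alpha_t$ be the probability that a sound role-$i_t$ call begins a sound path to role $d$. Then $\alpha_m=1$ and
$$\alpha_t\ge1-e^{-\alpha_{t+1}}\ge\frac{\alpha_{t+1}}{1+\alpha_{t+1}}.$$
Hence $\alpha_1\ge1/d$, and the tree succeeds with probability at least $a_1/(d\gamma)$.

The clairvoyant can buy one path through the roles before $i_1$ and attach copies of this tree until one succeeds. The copies succeed independently, so
$$\mathcal L^{\rm CL}\le dp_{\max}+d(2^d-1)\gamma\le2d\,2^dp_{\max}.$$
Dividing $\Gamma$ by this bound proves the result. ∎

### EC.3.3. Proof of Proposition 2

The lower bound persists when $\Theta$ is enlarged. Inequalities (EC.2) and (EC.3) do not use Assumption 1.

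In the notation of EC.1.2, put $P_v=1-g_v$. We replace (EC.1) by the claim that
$$\sum_{u\in\varphi^{-1}(v)}P_u(h)\ge2^{-(d-i)}P_v(h).$$
The case $i=d$ follows from Assumption 1(i). For $i<d$, that assumption and the union bound give
$$\sum_{u\in\varphi^{-1}(v)}P_u(h)\ge\int_0^1\Bigl[1-\exp\Bigl(-\sum_{w\in\operatorname{ch}(v)}\ \sum_{u'\in\varphi^{-1}(w)}P_{u'}(h,p_v,\omega)\Bigr)\Bigr]d\omega.$$
Apply the induction hypothesis and $1-e^{-x}\ge\frac12\min\{1,x\}$. The right side is then at least
$$2^{-(d-i)}\int_0^1\min\Bigl\{1,\sum_{w\in\operatorname{ch}(v)}P_w(h,p_v,\omega)\Bigr\}d\omega\ge2^{-(d-i)}P_v(h),$$
which proves the claim.

Let $C=2\mathcal L^{\rm CL}(\theta)$. If $C\ge G$, the integral in (EC.2) is at most $C$.

Otherwise, (EC.3) gives $s(C)\le1/2$. By the claim, the success probabilities of the trees in $U(\beta C)$ sum to at least $2^{-d}$. Since $U(\beta t)$ contains $\lfloor t/C\rfloor$ disjoint copies of $U(\beta C)$, we have $Q_\theta(U(\beta t))\le\exp(-2^{-d}\lfloor t/C\rfloor)$. The integral in (EC.2) is then at most $C/(1-e^{-2^{-d}})\le(2^d+1)C$.

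In both cases, the ratio is at most $2(2^d+1)(\beta A+1)$. ∎

## EC.4. Proofs for Geometric Menus (Section 2.4)

Throughout, $L$ is large and implicit constants depend only on $d$ and $b$. Put $\sigma=\lceil\log_b\ln L\rceil$ and $K=b^\sigma$, so that $K$ is of order $\log L$.

### EC.4.1. Proof of Theorem 2(i)

For $i<d$, let
$$k_i:=\bigl\lfloor\log_b(L^{d-i}/K^{d+1})\bigr\rfloor=(d-i)\log_bL-O(\log\log L).$$
For $0\le j<L$, we define a tree $T_i(j)$ of size $b^j$ with a role-$i$ root. The tree $T_d(j)$ is a single call of tier $j$. For $i<d$, the root has tier $\min\{j+k_i+\sigma,\,L-1\}$, and its children are as follows.

- If $k_i\nmid j$, there is one child, a copy of $T_{i+1}(j)$.
- If $k_i\mid j$ and $i<d-1$, there are $\lfloor b^{j-j'}\rfloor$ copies of $T_{i+1}(j')$ for each $0\le j'\le j$.
- If $k_i\mid j$ and $i=d-1$, there are $\lfloor b^j\rfloor$ calls. The $n$th has the largest price that is at most $b^j/n$.

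In every case, one child is a copy of $T_{i+1}(j)$. The library is $\{T_1(j):0\le j<L\}$.

*Step 1: the stretch.* Put $\eta=K/(K-1)$. We show that the subtree of a role-$i$ call $v$ is covered by trees $T_i(\cdot)$ of total size at most $\eta^{d-i}C_v$. The case $i=d$ is immediate.

Let $i<d$, and let $v$ have tier $a$. Cover its children's subtrees by trees $T_{i+1}(j')$ of total size $W\le\eta^{d-i-1}(C_v-b^a)$. Whenever $j'\ge a-k_i-\sigma$, place that tree inside its own copy of $T_i(j')$, whose root has tier at least $a$.

Let $j$ be the multiple of $k_i$ in $(a-k_i,a]$. The root of $T_i(j)$ also has tier at least $a$. Each remaining tree has size below $b^j/K$. Fill bins of capacity $b^j$ with these trees in turn. Every bin except the last is filled to at least $b^j/\eta$.

The children of one copy of $T_i(j)$ cover any one bin. For $i<d-1$, this holds because a bin contains at most $\lfloor b^{j-j'}\rfloor$ copies of $T_{i+1}(j')$. For $i=d-1$, it holds because the $n$th dearest call in a bin has price at most $b^j/n$.

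Mapping all the new roots to $v$ gives a cover of total size at most $\eta W+b^a\le\eta^{d-i}C_v$. The stretch is therefore $\eta^{d-1}=1+O(1/K)$.

*Step 2: the rate.* For integers $n\le L$, let $E_i(n):=\sum_{j<n}c(T_i(j))/b^j$. The root of $T_i(j)$ costs at most $Kb^{k_i}\le L^{d-i}/K^d$ times its size. When $k_{d-1}\mid j$, the children in $T_{d-1}(j)$ cost
$$\lfloor b^j\rfloor+\sum_{h=1}^j(b^h-b^{h-1})\lfloor b^{j-h}\rfloor\le b^j\bigl(1+(1-1/b)j\bigr).$$
It follows that
$$\begin{aligned}
E_{d-1}(n)&\le\frac{L^2}{K^d}+n+(1-1/b)\sum_{j<n,\ k_{d-1}\mid j}j,\\
E_i(n)&\le\frac{L^{d-i+1}}{K^d}+E_{i+1}(n)+\sum_{j<n,\ k_i\mid j}E_{i+1}(j),\qquad i<d-1.
\end{aligned}$$

We deduce that, uniformly in $n\le L$ and with $m=d-i$,
$$E_i(n)\le\frac{1-1/b}{(m+1)!\,k_i\cdots k_{d-1}}\Bigl(n^{m+1}+O(L^{m+1}/K)\Bigr).\tag{EC.4}$$
Proceed by backward induction. The first two terms of each recurrence fit within the error term, because $k_i\cdots k_{d-1}=O(K^{d-1})$, the second term is $O(L^m)$, and $K^d=o(L)$. The main term follows from
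$$\sum_{j<n,\ k\mid j}j^m\le\frac{n^{m+1}}{(m+1)k}+n^m.$$
The error inherited from $E_{i+1}$ is summed over $O(L/k_i)$ indices, and so also has the stated order. This proves (EC.4).

Taking $i=1$ and $n=L$ gives
$$A\le\bigl(1+O(1/K)\bigr)\frac{(1-1/b)L^d}{d!\,k_1\cdots k_{d-1}}.$$
Lemma 2 and the expansion of the $k_i$ complete the proof. ∎

### EC.4.2. Proof of Theorem 2(ii)

Put $M=dK^2$, $\delta=1/K$ and $\gamma=KMb^{L-1}$. For each sequence $L>j_1\ge\cdots\ge j_d\ge0$, take the threshold state that selects all roles and has
$$y_i=b^{j_i},\qquad x_i=My_i\ \ (i<d),\qquad x_d=y_d.$$
There are $N=\binom{L+d-1}{d}\ge L^d/d!$ such states.

*Step 1: the total score.* Let $v$ have role $i$ and tier $a$. Let $I_v$ be the sum of $f_v$ over all nonincreasing sequences $(j_i,\ldots,j_d)$. For $i=d$, we have $I_v\le b^a/(1-1/b)$.

For $i<d$, put
$$h_i:=\bigl\lceil\log_b(ML^{d-i})\bigr\rceil=(d-i)\log_bL+O(\log\log L).$$
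Terms with $j_i>a$ vanish. Terms with $a-h_i<j_i\le a$ total at most $h_i\sum_{u\in\operatorname{ch}(v)}I_u$. For $j_i\le a-h_i$, use $f_v\le Mb^{j_i}$. These terms total at most
$$\frac{L^{d-i}Mb^{a-h_i}}{1-1/b}\le\frac{b^a}{1-1/b}.$$
By induction, $I_v\le h_i\cdots h_{d-1}\,C_v/(1-1/b)$. Lemma EC.1 therefore yields a state with loss at least $\min\{G,\Gamma_0\}$, where
$$\Gamma_0:=(1-1/K)\,\gamma\,\frac{(1-1/b)L^d}{d!\,h_1\cdots h_{d-1}}.$$
For large $L$, we have $\Gamma_0\le L^{d+1}b^L\le G$.

*Step 2: the clairvoyant.* Fix one of the states. Put $z_d=y_d$, and for $i<d$ put $n_i=\lceil Ky_i/z_{i+1}\rceil$ and $z_i=n_iz_{i+1}$. Since $z_i\le Ky_i+z_{i+1}$ and the $y_i$ are nonincreasing,
$$Ky_i\le z_i\le dKy_i=x_i/K,\qquad i<d.$$

Consider the tree in which every role-$i$ call has price $y_i$ and, for $i<d$, has $n_i$ children. It has $z_1/z_i$ calls of role $i$, so it costs at most $z_1(1+(d-1)/K)$.

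Write $x_0=\gamma$. Let $w_i$ be $x_{i-1}$ times the probability that a role-$i$ call in this tree begins a sound path to role $d$. Then $w_d=z_d$ and
$$w_i=x_i\bigl[1-(1-w_{i+1}/x_i)^{n_i}\bigr]\ge x_i\bigl[1-e^{-n_iw_{i+1}/x_i}\bigr].$$
Suppose $w_{i+1}\ge\alpha z_{i+1}$ with $0<\alpha\le1$. Since $1-e^{-t}\ge t(1-t)$ and $z_i/x_i\le1/K$, we obtain $w_i\ge\alpha(1-1/K)z_i$. Hence the tree succeeds with probability at least $(1-1/K)^{d-1}z_1/\gamma$.

Repeating this tree until success gives $\mathcal L^{\rm CL}\le(1+O(1/K))\gamma$ in each of the $N$ states. Dividing $\Gamma_0$ by this bound and expanding the $h_i$ shows that the competitive ratio is at least
$$\Bigl(1-O\Bigl(\frac{\log\log L}{\log L}\Bigr)\Bigr)\rho_{d,b}(L).\qquad\blacksquare$$
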